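# Verifiability Determines the Latent Dimension of Deep Set Networks up to a Factor $\Theta(\log N)$

Claude

*Autonomous unpublished manuscript*

## Abstract

A set network sees its $N$ input elements in $\mathbb R^D$ only through pooled features. Universal approximation requires $\Omega(N)$ such features, and the known sublinear bounds for stable targets diverge as the error tends to zero. We determine, up to a logarithmic factor, how many features each individual target requires. Call a target *verifiable in dimension $d$* if it can be read off every solution of $d$ averaged fixed-point equations. We prove that a continuous network with several mean-pooling layers approximates any such target with at most $6d\log_2(ND)+14d$ pooled features in total, whatever the accuracy. Conversely, a network with $m$ pooled features gives a verifier of dimension $m$. Hence every convex stochastic program with $d$ decision variables has latent dimension $\mathcal O(d\log(2ND))$, independently of accuracy and conditioning. The logarithm is necessary: the median requires $\Theta(\log N)$ features, and some well-conditioned programs require $\Omega(d\log N/\log d)$. Wasserstein stability alone gives no such guarantee, since a stable function can require $\Omega(ND)$ features at every depth.

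## 1. Introduction

DeepSets (Zaheer et al., 2017) encode each element of a set, average the encodings, and decode the result. Deeper versions return the average to the elements and pool again. In both cases the bottleneck is the number of pooled features, or *latent dimension*. For universal approximation this number must grow linearly with the set size $N$ (Wagstaff et al., 2022; Syed et al., 2026).

Zhou, Liang and Chen (2026) asked which function classes escape this linear barrier. Motivated by data-driven stochastic optimization, they proved a bound logarithmic in $N$ for functions that are Lipschitz in the Wasserstein metric $W_1$. At error $\varepsilon$, however, the logarithm is multiplied by $\varepsilon^{-(3D+4)(D+6)/2}$. Every earlier bound in Table 1 is either linear in $N$ or unbounded as $\varepsilon\to0$.

*Table 1. Latent dimension at error $\varepsilon$, summed over all pooling layers. Here $d$ is the dimension of the decision or of the verifier.*

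| Study | Targets | Layers | Latent dimension |
|---|---|---|---|
| Wagstaff et al. (2022) | Continuous, $D=1$ | One | $N$ |
| Dym & Gortler (2025); Syed et al. (2026) | Continuous | One | Between $D(N-1)$ and $2ND+1$ |
| Zhou et al. (2026) | $1$-Lipschitz in $W_1$ | One | $\mathcal O_D(\varepsilon^{-(3D+4)(D+6)/2}\log(N+1/\varepsilon))$ |
| Soft histograms (folklore) | $1$-Lipschitz in $W_1$ | One | $\mathcal O_D(\varepsilon^{-D})$ |
| Unrolled accelerated gradient | Condition number $\kappa$ | Several | $\mathcal O(d\sqrt\kappa\log(\kappa/\varepsilon))$ |
| **This paper** | **Verifiable, including convex programs** | **Several** | $6d\log_2(ND)+14d$ |

We answer the question with a criterion that is both necessary and sufficient. Up to a logarithmic factor, computing an answer takes no more pooled features than checking one.

▷ We prove that latent dimension and verification dimension agree up to a factor $\mathcal O(\log(2ND))$, for every target and accuracy (Theorem 1).

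▷ We deduce an accuracy-independent bound for convex stochastic programs, together with a depth–width tradeoff. For fixed $d$ and $D$, seven layers already reduce the width to $\mathcal O(\sqrt N)$ (Theorem 2).

▷ We prove that the factor $\log N$ cannot be removed, that the dependence on $d$ is optimal up to $\log d$, and that stability cannot replace verifiability (Theorem 3).

## 2. Related Work

### 2.1. Pooling and Implicit Architectures

**Repeated pooling.** Our model includes stacks of equivariant layers (Zaheer et al., 2017). It also includes attention through inducing points (Lee et al., 2019), since a softmax average is a ratio of means. It does not include full self-attention.

**Implicit aggregation.** Bartunov et al. (2022) aggregate a set by minimizing an energy, and observe that this expresses the median with one latent variable. They evaluate the minimizer by gradient descent. Our verifiers are close to identification functions in statistics (Frongillo & Kash, 2021) and to equilibrium message spaces in economics (Mount & Reiter, 1974). Theorem 1 converts such an implicit description into an explicit network whose latent dimension does not depend on the accuracy.

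### 2.2. Bounds on Latent Dimension

The closest earlier result is due to Krieg, Novak and Ullrich (2024). They recover a vector in $\mathbb R^n$ to any precision from $\lceil\log_2n\rceil+1$ adaptive continuous measurements. We borrow their idea of bisecting over families of separated cells, using shifted grids as in Kolmogorov (1957).

Their algorithm branches discontinuously, and they note that the Borsuk–Ulam theorem forbids a continuous version. Networks are continuous, and Theorem 3(c) shows that this obstruction persists for scalar targets. Our main new step uses a verifier to remove it. The step combines Reed–Solomon decoding (Reed & Solomon, 1960) with the classical observation that a map without fixed points yields a retraction.

Our lower bounds use the Hex theorem (Gale, 1979) and the convexity of level sets that is familiar from elicitation. The bound for the median is a continuous counterpart of the multipass selection bound of Munro and Paterson (1980).

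## 3. Problem Setup and Background

### 3.1. Networks and Tasks

Let $\mathcal K=[0,1]^D$ and $\mathbf x=(x_1,\dots,x_N)\in\mathcal K^N$. A *network* with $L$ layers computes

$$z_t=\frac1N\sum_{i=1}^N\phi_t(x_i,z_1,\dots,z_{t-1})\in\mathbb R^{m_t},\qquad h(\mathbf x)=\rho(z_1,\dots,z_L),\tag{1}$$

where all $\phi_t$ and $\rho$ are continuous. We call $m_t$ the *width* of layer $t$ and $(z_1,\dots,z_L)$ the *transcript*. The *latent dimension* is the total $m=m_1+\dots+m_L$. The case $L=1$ is the model of Zhou et al. (2026).

A *task* consists of a compact convex set $\mathcal A$ in a Euclidean space and a continuous error $E:\mathcal K^N\times\mathcal A\to\mathbb R$. We require $E(\mathbf x,a)$ to be permutation-invariant in $\mathbf x$ and convex in $a$. Approximating a continuous invariant function $f$ is the task $E(\mathbf x,a)=\|a-f(\mathbf x)\|$, with $\mathcal A$ a ball containing its range.

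Given $\varepsilon>0$, an answer $a$ is *correct* for $\mathbf x$ if $E(\mathbf x,a)<\varepsilon$. Let $m_\varepsilon$ be the least latent dimension of an $\mathcal A$-valued network that is correct on every input. By compactness, multilayer perceptrons followed by a projection onto $\mathcal A$ attain the same value.

### 3.2. Verifiable Tasks

**Definition 1 (Verifier).** A verifier of dimension $d$ consists of a bounded continuous map $\psi:\mathcal K\times\mathbb R^d\to\mathbb R^d$ and a continuous map $\sigma:\mathbb R^d\to\mathcal A$ with the following property. For every $\mathbf x$ and **every** fixed point $y$ of

$$T_{\mathbf x}(y)=\frac1N\sum_{i=1}^N\psi(x_i,y),$$

the answer $\sigma(y)$ is correct for $\mathbf x$. The *verification dimension* $d_\varepsilon$ is the least such $d$.

A fixed point exists by Brouwer's theorem. We do not assume that it is unique or that any iteration converges to it.

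**Case 1: Stochastic optimization.** Let $\mathcal Y\subset\mathbb R^d$ be compact and convex. Let $\ell:\mathcal Y\times\mathcal K\to\mathbb R$ be continuous, and convex in its first argument. The associated *convex program* is the task with $\mathcal A=\mathcal Y$ and

$$E(\mathbf x,a)=F_{\mathbf x}(a)-\min_{\mathcal Y}F_{\mathbf x},\qquad F_{\mathbf x}(a)=\frac1N\sum_i\ell(a,x_i).$$

**Proposition 3.1.** *Every convex program has $d_\varepsilon\le d$ for all $\varepsilon>0$.*

The proof is in Appendix A. If the minimizer $y^*(\mathbf x)$ is always unique, compactness turns a small objective gap into a uniformly small distance from $y^*$. Our upper bounds then apply to the function $y^*$ as well.

**Case 2: Robust statistics.** The loss $\ell(y,x)=\|y-x\|$ on $\mathcal Y=\mathcal K$ gives the geometric median, with $d=D$. This is the experimental testbed of Zhou et al. (2026). Quantiles and other convex M-estimators are covered in the same way.

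## 4. Main Results

### 4.1. Logarithmic Equivalence

**Theorem 1 (Verification and Computation).** *For every task and every $\varepsilon>0$,*

$$d_\varepsilon\;\le\;m_\varepsilon\;\le\;d_\varepsilon\,\bigl(6\log_2(ND)+14\bigr).$$

**Theorem 2 (Convex Programs).** *For every convex program and every $\varepsilon>0$, we have $m_\varepsilon\le d\,(6\log_2(ND)+14)$. Moreover, for every integer $k\ge1$, some correct network has $3k+1$ layers, each of width at most $(d+1)\bigl((2ND)^{1/k}+1\bigr)+1$.*

These bounds have three consequences.

First, for fixed $D$, a family of tasks has latent dimension polylogarithmic in $N$ if and only if it has polylogarithmic verification dimension.

Second, the cost of a convex program does not depend on accuracy, smoothness or conditioning.

Third, for a given $d$, the element dimension enters only through a logarithm. Even the geometric median, where $d=D$, needs only $\mathcal O(D\log(2ND))$ features.

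**Proof Sketch:** The construction has four stages.

1. *Sparse readout (Sec. 4.2).* One layer of width $n$ reads $n$ adaptively chosen sums.
2. *Light grids (Sec. 4.3).* We search a tree of shifted grids for one whose walls avoid all elements. A continuous network cannot break ties, so it carries a weighted list of candidates, which doubles at each level.
3. *Pruning (Sec. 4.4).* A verifier query either reveals a correct answer or lets the network shorten the list continuously.
4. *Uniform approximation (Sec. 4.5).* On a grid that avoids all elements, one feature encodes the histogram of the input.

### 4.2. Sparse Readout

Fix a verifier of dimension $d\ge1$; if $d=0$, a constant answer is correct. Let $Y$ be a closed cube containing the range of $\psi$. The pairs $(\mathbf x,y)\in\mathcal K^N\times Y$ for which $\sigma(y)$ is incorrect form a compact set on which $T_{\mathbf x}(y)\ne y$. Hence there is $\delta>0$ such that

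$$y\in Y,\quad\|T_{\mathbf x}(y)-y\|<\delta\quad\Longrightarrow\quad\sigma(y)\text{ is correct for }\mathbf x.\tag{2}$$

We add layers one at a time. A vector-valued function of $\mathbf x$ is *known* if it is continuous and takes equal values on inputs whose transcripts so far are equal. Since $\mathcal K^N$ is compact, a known function is a continuous function of the transcript. Tietze's theorem extends it to the whole latent space. Later encoders may therefore depend on it.

**Lemma 4.1 (Sparse Readout).** *Let $V$ be finite, and let $g_v:\mathcal K\to\mathbb R$ be continuous for $v\in V$. Suppose $w\in\mathbb R^V$ is known and has at most $n$ nonzero entries on each input. One layer of width $n$ makes $\bigl(w_v\sum_ig_v(x_i)\bigr)_{v\in V}$ known.*

*Proof.* Label $V$ by distinct positive integers, and pool the features $\sum_vv^lw_vg_v(x)$ for $l=0,\dots,n-1$. Two inputs with equal transcripts have the same $w$. Their two vectors are thus supported on the same set of at most $n$ indices and have equal Vandermonde sums, so they coincide. Continuity is immediate. □

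A *query* at a known point $y\in Y$ is the layer of width $d$ that computes $y^+=T_{\mathbf x}(y)$. Its *score* is $(\delta-\|y^+-y\|)_+$. An input is *unsolved* if all scores so far vanish. The unsolved inputs form a compact set.

An *$n$-list* is a known vector $w\in[0,\infty)^V$ that has at most $n$ nonzero entries on every input and is nonzero on every unsolved input.

### 4.3. Light Grids

Fix integers $b\ge2$ and $k\ge1$ with $J=b^k>2ND$. Every input has a correct answer, by Brouwer's theorem. Thus the open sets $\{\mathbf x:E(\mathbf x,a)<\varepsilon\}$ cover $\mathcal K^N$. By the Lebesgue number lemma, we can choose $\eta>0$ so that

$$\text{every subset of }\mathcal K^N\text{ of }\ell_\infty\text{-diameter at most }J\eta\text{ has a common correct answer.}\tag{3}$$

For $j=0,\dots,J-1$, grid $j$ cuts each coordinate axis at the points of $\eta(j+J\mathbb Z)$. Its cells are cubes of side $J\eta$. The *core* of a cell consists of its points at distance at least $\eta/2$ from its boundary. Define the *load* of grid $j$ by

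$$\lambda_j(\mathbf x)=\sum_{i=1}^N\sum_{l=1}^D\Bigl(1-\frac{\operatorname{dist}\bigl(x_{il},\,\eta(j+J\mathbb Z)\bigr)}{\eta}\Bigr)_+ .$$

Each coordinate contributes a total of $1$ over all grids, so $\sum_j\lambda_j=ND$.

Place the grids at the leaves of a complete $b$-ary tree of height $k$. For a node $v$, let $\lambda_v$ be the total load of its descendant leaves. A node at depth $t$ is *light* if $\lambda_v<b^{k-t}/2$. The root is light, and every light node has a light child. At a light leaf, every element lies in a core.

**Lemma 4.2 (Descent).** *For $t<k$, one layer of width $bn$ turns an $n$-list supported on light nodes of depth $t$ into a $bn$-list supported on light nodes of depth $t+1$.*

*Proof.* Write $p(v)$ for the parent of $v$. The vector $(w_{p(v)})_v$ has at most $bn$ nonzero entries, so Lemma 4.1 makes $(w_{p(v)}\lambda_v)_v$ known. Put

$$w'_v=w_{p(v)}\bigl(b^{k-t-1}/2-\lambda_v\bigr)_+ .$$

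This vector is known. Its support consists exactly of the light children of nodes in the support of $w$. In particular, $w'\ne0$ whenever $w\ne0$. □

### 4.4. Pruning by Verification

We could try to shorten a list by subtracting its $(r+1)$-st largest entry and keeping the positive part. This is continuous, but it erases the list when the top $r+1$ entries tie.

We therefore perturb the entries using a parameter in $Y$, in such a way that at most one parameter value produces a tie. We then query the verifier at that value. Either it is nearly a fixed point, or the verifier returns a different value, which produces no tie.

**Lemma 4.3 (Pruning).** *If $2r+1\ge n+d$, one query turns an $n$-list $w$ into an $r$-list $w'$ with $\operatorname{supp}w'\subset\operatorname{supp}w$.*

*Proof.* Label $V$ by distinct positive integers. For $y\in Y$, let $P_y(v)=\sum_{l=1}^dy_lv^l$. For $u\in[0,\infty)^V$, let $\tau(u,y)$ be the $(r+1)$-st largest of the numbers $u_ve^{P_y(v)}$, or $0$ if $|V|\le r$. Define

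$$S(u,y)_v=\bigl(u_ve^{P_y(v)}-\tau(u,y)\bigr)_+ .$$

The map $S$ is continuous. The vector $S(u,y)$ has at most $r$ nonzero entries, all in $\operatorname{supp}u$.

**Step 1: At most one parameter is bad.** Suppose $u\ne0$ has at most $n$ nonzero entries and $S(u,y)=S(u,y')=0$. Then $\tau(u,y)$ is the maximum of $u_ve^{P_y(v)}$. It is positive and is attained at $r+1$ or more indices of $\operatorname{supp}u$. The same holds for $y'$.

The two index sets share at least $2(r+1)-n\ge d+1$ elements. At each shared index,

$$P_{y-y'}(v)=\log\tau(u,y)-\log\tau(u,y').$$

A polynomial of degree at most $d$ that takes one value $d+1$ times is constant. Hence $y=y'$.

**Step 2: The bad parameter is continuous.** Let $U$ be the set of inputs that are unsolved before this query. The set $w(U)$ is compact and does not contain $0$. Hence

$$B=\{(u,y)\in w(U)\times Y:\ S(u,y)=0\}$$

is compact, and its projection to the first factor is injective by Step 1. Thus $B$ is the graph of a continuous map defined on a compact set. Tietze's theorem extends this map to a continuous $G:\mathbb R^V\to Y$.

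**Step 3: Query the bad parameter.** Query $y=G(w)$ and put $w'=S(w,y^+)$. This vector is known. If $\mathbf x$ is still unsolved, then $\mathbf x\in U$ and $y^+\ne G(w)$. Therefore $(w,y^+)\notin B$, which means $w'\ne0$. □

### 4.5. Uniform Approximation

**Lemma 4.4 (Decoding).** *Given an $n$-list supported on light leaves, one more layer of width $n$ makes a correct answer known.*

*Proof.* Number the cores of grid $j$ that meet $\mathcal K$. They are disjoint closed sets, so some continuous function $H_j$ equals $(N+1)^c$ on core $c$. By Lemma 4.1, we can make $w_j\sum_iH_j(x_i)$ known for all $j$.

If $w_j>0$, the base-$(N+1)$ digits of $\sum_iH_j(x_i)$ count the elements in each core. By (3) and permutation invariance, some answer is correct for all inputs with these counts. Fix one such answer for each grid and each count vector. Let $a_j(\mathbf x)$ be the selected answer.

The function $a_j$ is bounded and locally constant on the open set $\{w_j>0\}$. Hence $w_ja_j$, extended by zero, is continuous. It is determined by the transcript, so it is known.

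Let $y_q$ and $s_q$ be the points and scores of all queries made. Output

$$h(\mathbf x)=\frac{\sum_qs_q\,\sigma(y_q)+\sum_jw_ja_j}{\sum_qs_q+\sum_jw_j}.$$

The denominator is positive, because $w\ne0$ whenever all scores vanish. Thus $h$ is known. By (2), it is a convex combination of correct answers, so it is correct. □

*Proof of Theorem 1.* Take $b=2$ and $k=\lfloor\log_2(ND)\rfloor+2$. Start with weight $1$ at the root, which is a $2d$-list. At each level, Lemma 4.2 produces a $4d$-list. Lemma 4.3, applied with $(n,r)=(4d,3d)$ and then $(3d,2d)$, restores a $2d$-list supported on light nodes.

Each level costs $4d+d+d$ features, and Lemma 4.4 costs $2d$. The total is

$$6dk+2d\le d\,(6\log_2(ND)+14).$$

Composing the extended decoder with the projection onto $\mathcal A$ makes it $\mathcal A$-valued.

Conversely, take a correct network of latent dimension $m$. Let $\Pi$ clip coordinates to a cube containing all its transcripts. Define

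$$\psi(x,y)=\bigl(\phi_t(x,(\Pi y)_1,\dots,(\Pi y)_{t-1})\bigr)_{t=1}^L,\qquad\sigma=\rho,$$

where subscripts denote blocks. By induction on $t$, the only fixed point of $T_{\mathbf x}$ is the transcript of $\mathbf x$. This is a verifier of dimension $m$. □

The first assertion of Theorem 2 follows from Proposition 3.1. The second needs a faster pruning step, given in Appendix B.

## 5. Lower Bounds

The following bounds allow all encoders and the decoder to depend on the target.

**Theorem 3 (Necessity).**

*(a) Let $D=1$ and let $N$ be odd. A network that approximates the median with error less than $1/(2N)$ satisfies*

$$\prod_{t=1}^L(2m_t+1)>N.$$

*In particular, $m>\log_3N$ and $\max_tm_t>(N^{1/L}-1)/2$.*

*(b) Let $D=1$, $d\ge2$ and $N=(2d^2+1)^q$ for an integer $q\ge1$. There are a smooth loss on the unit ball of $\mathbb R^d$, with $\frac12I\preceq\nabla_y^2\ell\preceq\frac32I$, and an $\varepsilon>0$ such that approximating $y^*$ requires*

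$$m_\varepsilon>(d-1)\,\frac{\log N}{\log(2d^2+1)}.$$

*(c) Let $N$ be even, and let $f(\mathbf x)$ be $1/N$ times the minimum Euclidean length of a perfect matching of $\mathbf x$. Then $f$ is $1$-Lipschitz in $W_1$, and $m_\varepsilon\ge ND/2$ whenever $\varepsilon\le1/(2N^2)$.*

By Theorems 2 and 3(a), the median has latent dimension $\Theta(\log N)$ at every error $\varepsilon\le1/(2N)$. At fixed depth $L$, its optimal width is $N^{\Theta(1/L)}$. The programs in (b) satisfy the hypotheses of Proposition 3.2 of Zhou et al. (2026).

*Proof Sketch.* Concatenating sets with a common transcript preserves that transcript. The Hex theorem lets us combine several sets from a connected family so that further features become constant while the target still varies. Each repetition multiplies the set size, which produces the logarithm. Complete proofs are in Appendices C and D.

## 6. Conclusion

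The latent dimension of a deep set network equals the dimension of a smallest verifier, up to a factor whose worst-case growth in $N$ is logarithmic. Convex stochastic programs escape the linear barrier at every accuracy because their optimality conditions are short. Appendix E states the limitations of this result.

# Appendices

## A. Proof of Proposition 3.1

For $\theta>0$, use the proximal map

$$\psi(x,y)=\arg\min_{p\in\mathcal Y}\Bigl\{\ell(p,x)+\frac{\|p-y\|^2}{2\theta}\Bigr\}.\tag{4}$$

The minimizer is unique and $\mathcal Y$ is compact, so $\psi$ is bounded and continuous. Let $\sigma$ be the projection onto $\mathcal Y$.

Let $y$ be a fixed point and put $p_i=\psi(x_i,y)$. Then $y$ is the mean of the $p_i$, so $y\in\mathcal Y$. For every $a\in\mathcal Y$, optimality in (4) gives

$$\ell(a,x_i)\ge\ell(p_i,x_i)+\theta^{-1}\langle y-p_i,\,a-p_i\rangle.$$

The mean of these inner products is $\frac1N\sum_i\|y-p_i\|^2\ge0$. Thus $\min F_{\mathbf x}\ge\frac1N\sum_i\ell(p_i,x_i)$.

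Comparing with $p=y$ in (4) gives $\|p_i-y\|^2\le4\theta\|\ell\|_\infty$. For small $\theta$, uniform continuity therefore yields $\ell(y,x_i)<\ell(p_i,x_i)+\varepsilon$ for all $i$. Averaging shows that $y$ is correct. □

## B. Proof of Theorem 2

**Lemma B.1 (Fast Pruning).** *For the verifier (4), two layers of widths $n+1$ and $d$ turn any $n$-list $w$ into a $(d+1)$-list $w'$ with $\operatorname{supp}w'\subset\operatorname{supp}w$.*

*Proof.* Let $M(y)=M_{\mathbf x}(y)$ be the mean, over the elements $x_i$, of the minimum value in (4). It is jointly continuous, and convex in $y$. Using the minimizers for $y$ as competitors for their mean $y^+$ gives

$$M(y^+)\le M(y)-\|y^+-y\|^2/(2\theta).\tag{5}$$

Put $\gamma=\delta^2/(2\theta)$. Triangulate $Y$ so finely that every $M_{\mathbf x}$ varies by less than $\gamma/2$ on each simplex. Let $y_1,\dots,y_Q$ be the vertices and $\chi_1,\dots,\chi_Q$ their piecewise affine hat functions. At most $d+1$ of these are nonzero at any point. Fix an arbitrary $y_0\in Y$.

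**Step 1: Locate the ties.** Write $V=\{1,\dots,|V|\}$ and $B_v=w_1+\dots+w_v$, with $B_0=0$. These sums take at most $n+1$ distinct values. By compactness, choose $\tau>0$ with $Q\tau<B_{|V|}$ on all unsolved inputs. For $c=0,\dots,Q$, put

$$u_c=\Bigl(1-\frac2\tau\min_{0\le v\le|V|}|B_v-c\tau|\Bigr)_+ .$$

Then $u$ is known, $u_0=1$, and $u$ has at most $n+1$ nonzero entries. By Lemma 4.1, one layer makes all $u_cM(y_c)$ known.

**Step 2: Choose the query.** Fix $R>\gamma+2\sup_{\mathcal K^N\times Y}|M|$ and define

$$\kappa_c=M(y_c)+R(1-u_c),\qquad\alpha_c=\bigl(\min_{c'}\kappa_{c'}+\gamma/2-\kappa_c\bigr)_+ .$$

If $u_c=0$, then $\kappa_c>\kappa_0+\gamma$. Such an index has $\alpha_c=0$ and does not affect the minimum. Thus $\alpha$ is known, and it is nonzero. Query $y=\sum_c\alpha_cy_c/\sum_c\alpha_c$. By convexity,

$$M(y)\le\min_{c'}\kappa_{c'}+\gamma/2\le M(y_c)+\gamma/2\qquad\text{whenever }u_c=1.$$

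If the input remains unsolved, (5) gives $M(y^+)\le M(y_c)-\gamma/2$ for all such $c$. By the choice of triangulation, $\chi_c(y^+)>0$ then forces $u_c<1$. In that case $c\tau$ lies strictly inside one interval $(B_{v-1},B_v)$.

**Step 3: Prune.** Put

$$w'_v=\sum_{c=1}^Q\chi_c(y^+)\,\bigl(\min\{c\tau-B_{v-1},\,B_v-c\tau\}\bigr)_+ .$$

This vector is known. Each $c$ contributes to at most one $v$, and that $v$ has $w_v>0$. Thus $w'$ has at most $d+1$ nonzero entries. It is nonzero on unsolved inputs by Step 2. □

To finish, take $b=\lfloor(2ND)^{1/k}\rfloor+1$. At each of the $k$ levels, apply Lemma 4.2 to a $(d+1)$-list and then Lemma B.1. The widths are $(d+1)b$, $(d+1)b+1$ and $d$. Lemma 4.4 adds one layer of width $d+1$. □

## C. Proof of Theorem 3(a) and (c)

### C.1. Concatenation and Connected Fibers

Formula (1) defines a transcript for a tuple of any length. We use the following **concatenation rule**: if several tuples agree in the first $j$ transcript coordinates, their concatenation has the same first $j$ coordinates. This follows by induction, since the next coordinate is the mean of the same function on each tuple.

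A *continuum* is a nonempty compact connected set. Any two of its points are joined by finite chains within it that have arbitrarily small steps. As the step size tends to zero, such chains have a subsequence whose Hausdorff limit is a continuum. Cutting the chains before taking the limit gives two standard facts.

- **(F1)** If a continuous real function on a continuum covers a closed interval, it maps some subcontinuum onto exactly that interval.
- **(F2)** If a continuum contains the center of a closed ball and a point outside it, some subcontinuum lies in the ball and joins the center to the boundary.

We also use the Hex theorem (Gale, 1979). For any coloring of $\{1,\dots,n\}^k$ with colors $1,\dots,k$, there is a color $j$ with a path of that color joining the two faces orthogonal to axis $j$. Consecutive points of the path have $\ell_\infty$-distance $1$.

**Lemma C.1.** *Let $C_1,\dots,C_{m+1}$ be continua with marked points $c_j^\pm\in C_j$, and let $g:\prod_jC_j\to\mathbb R^m$ be continuous. For some $j$, the map $g$ is constant on a continuum whose projection to $C_j$ contains both $c_j^-$ and $c_j^+$.*

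*Proof.* Fix $\eta>0$. Allow color $j\in\{1,\dots,m+1\}$ at $u\in\mathbb R^m$ if every coordinate of $u$ has distance at least $\eta/2$ from $\eta(j+(m+1)\mathbb Z)$. Each coordinate forbids at most one color, so some color is allowed.

Join each $c_j^-$ to $c_j^+$ by chains of a common length. Take their steps smaller than $\eta$, and so small that $g$ changes by less than $\eta$ between neighbors in the product grid. Give each grid point a color allowed at its image.

Along the path given by the Hex theorem, no coordinate of $g$ can cross a forbidden interval. Each coordinate therefore varies by at most $(m+1)\eta$. Let $\eta\to0$ along a subsequence with a fixed color, and take a Hausdorff limit. □

### C.2. The Median

Put $P_t=\prod_{s\le t}(2m_s+1)$, and suppose $P_L\le N$. Fix $(N-P_L)/2$ elements at $0$ and as many at $1$. Absorbing them into the encoders gives a network with the same widths that approximates the median of $P_L$ elements with error less than $1/(2N)$.

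We construct continua $C_t\subset[0,1]^{P_t}$ and closed intervals $I_t$ of length at least $1/P_t$ such that:

1. the features $z_1,\dots,z_t$ are constant on $C_t$;
2. the median maps $C_t$ onto $I_t$;
3. in each sorted tuple of $C_t$, the entries before the middle one are at most $\min I_t$, and those after it are at least $\max I_t$.

Start with $C_0=I_0=[0,1]$. Given $C_t$, write $r=m_{t+1}$ and split $I_t$ into equal intervals $I^1,\dots,I^{r+1}$, in increasing order. By (F1), choose subcontinua $C^j\subset C_t$ whose medians fill exactly $I^j$. Mark tuples $c_j^-$ and $c_j^+$ whose medians are the left and right endpoints of $I^j$.

Apply Lemma C.1 to $g(c_1,\dots,c_{r+1})=\sum_iz_{t+1}(c_i)$, obtaining an index $j$ and a continuum. To each of its members, append $r+1-j$ copies of $c_1^-$ and $j-1$ copies of $c_{r+1}^+$. Call the result $C_{t+1}$, and put $I_{t+1}=I^j$.

All blocks share $z_1,\dots,z_t$, so the next pooled vector of their concatenation is the average of their vectors $z_{t+1}$. This gives property 1. Apart from block $j$, there are $r$ blocks whose medians are at most $\min I^j$ and $r$ others whose medians are at least $\max I^j$. This gives properties 2 and 3.

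The network is constant on $C_L$, while the median ranges over an interval of length at least $1/N$. This contradicts the error bound. The two consequences follow from $2m_t+1\le3^{m_t}$ and $P_L\le(2\max_tm_t+1)^L$. □

### C.3. The Matching Cost

Each element belongs to exactly one edge of a perfect matching. Hence $|f(\mathbf x)-f(\mathbf x')|\le\frac1N\sum_i\|x_i-x'_{\pi(i)}\|$ for every permutation $\pi$, and $f$ is $1$-Lipschitz in $W_1$.

Let $Q_i=[(2i-2)/N,(2i-1)/N]^D$ for $i=1,\dots,N/2$. Their product is a product of $ND/2$ intervals. If $m<ND/2$, Lemma C.1 gives tuples $c,c'\in\prod_iQ_i$ with equal transcripts and $\|c_i-c_i'\|\ge1/N$ for some $i$.

By the concatenation rule, the inputs $(c,c)$ and $(c,c')$ have equal transcripts. The first has $f=0$. In the second, $c_i$ has distance at least $1/N$ from every other element, so $f\ge1/N^2$. The error on one of them is at least $1/(2N^2)$. □

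## D. Proof of Theorem 3(b)

Put $\nu=2d^2+1$, and let $\mathcal Y$ be the closed unit ball. For a smooth potential $\Psi$ on $\mathcal Y\times[0,1]$, define the seminorm

$$\|\Psi\|=\sup\max\{\|\nabla_y\Psi\|,\ \|\nabla_y^2\Psi\|_{\rm op}\}.$$

We use losses $\ell(y,s)=\frac12\|y\|^2-\Psi(y,s)$ with $\|\Psi\|<1/2$. For a tuple $c\in[0,1]^n$, the gradient of the objective is

$$G_c(y)=y-\frac1n\sum_l\nabla_y\Psi(y,c_l).$$

By the contraction principle, it has a unique zero $\Gamma(c)\in\mathcal Y$, which is the minimizer. Moreover,

$$\tfrac12\|y-y'\|\le\|G_c(y)-G_c(y')\|\le\tfrac32\|y-y'\|.\tag{6}$$

The next lemma adds a small, rapid oscillation to $\Psi$. If the minimizer moves along a continuum of tuples, then concatenations of $\nu$ such tuples move it in all $d$ directions. No $d-1$ further features can determine it. Balls of potentials below are closed and have positive radius.

**Lemma D.1.** *Fix $n\ge1$, $\Delta>0$, $j\in\{1,\dots,d\}$ and a ball $\mathcal B\subset\{\|\Psi\|<1/2\}$. There are a ball $\mathcal B'\subset\mathcal B$ and $\delta'>0$ such that every $\Psi\in\mathcal B'$ has the following property.*

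*Let $C\subset[0,1]^n$ be a continuum and $c^0\in C$. Put $\Sigma(c)=\Gamma(c^0,\dots,c^0,c)$, with $\nu-1$ copies of $c^0$. Suppose the $j$-th coordinate of $\Sigma$ covers an interval of length $\Delta$ on $C$. Then every continuous $g:C^\nu\to\mathbb R^{d-1}$ is constant on a continuum $C'\subset C^\nu$ with $\operatorname{diam}\Gamma(C')\ge\delta'$.*

*Proof.* **Step 1: Perturb the potential.** Choose $nd+1$ smooth $1$-periodic bump functions with values in $[0,1]$ and disjoint supports, each attaining $1$. Let $\gamma_1,\dots,\gamma_R:\mathbb R\to\mathbb R^d$ list all $d$-tuples of these bumps.

Choose $\varrho>0$, numbers $u_1,\dots,u_R$, and smooth $\Delta$-periodic functions $\chi_1,\dots,\chi_R$ with disjoint supports, such that $\chi_r=1$ within distance $\varrho$ of $u_r+\Delta\mathbb Z$. Put

$$\Xi_\omega(y,s)=\sum_r\chi_r(y_j)\,\langle\gamma_r(\omega s),y\rangle.$$

There is a bound $\|\Xi_\omega\|\le H$ independent of $\omega$.

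Let $\Psi_0$ be the center of $\mathcal B$. Put $\kappa=(nd)^{-d}$ and $\eta=a\kappa/(6\nu)$. Here $a>0$ is chosen so small that $aH+\eta$ is less than the radius of $\mathcal B$ and $4aH+6\eta<\min\{\varrho,\Delta/2\}$. Then choose $\omega$ so large that $\nabla_y\Psi_0(y,s)$ changes by at most $\eta$ when $s$ changes by at most $1/\omega$.

Let $\mathcal B'$ be the ball of radius $\eta$ about $\Psi_0+a\Xi_\omega$. For $\Psi\in\mathcal B'$, moving each entry of a tuple by at most $1/\omega$ changes its gradient by at most $2aH+3\eta$. By (6),

$$\text{such a move changes }\Gamma\text{ by less than }\min\{\varrho,\Delta/2\}.\tag{7}$$

**Step 2: Find independent directions.** By (7), $C$ leaves the closed $\ell_\infty$-ball of radius $1/\omega$ about $c^0$. By (F2), a subcontinuum $C^*$ inside this ball joins $c^0$ to its boundary. Some entry of $\omega c$ therefore covers a full period as $c$ ranges over $C^*$.

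For $i=1,\dots,d$, choose a bump that vanishes at all entries of $\omega c^0,\dots,\omega c^{i-1}$. This is possible because there are at most $nd$ such entries. Then choose $c^i\in C^*$ so that this bump equals $1$ at some entry of $\omega c^i$. Let $\gamma_r$ be the resulting tuple of bumps, and put

$$v(c)=\frac1n\sum_l\gamma_r(\omega c_l)\in[0,1]^d.$$

Then $v(c^0)=0$, and the matrix $[v(c^1)\cdots v(c^d)]$ is triangular with diagonal entries at least $1/n$.

Choose $e^1,\dots,e^d\in C^*$ to maximize $|\det A|$, where $A=[v(e^1)\cdots v(e^d)]$. Since $|\det A|\ge n^{-d}$ and $\|A\|_{\rm op}\le d$, the least singular value of $A$ is at least $\kappa$. By maximality and Cramer's rule, $\pi=A^{-1}v$ maps $C^*$ into $[-1,1]^d$. It sends $c^0$ to $0$ and $e^i$ to the $i$-th unit vector.

**Step 3: Select a fiber.** Choose $c^\dagger\in C$ such that $y^\dagger=\Sigma(c^\dagger)$ has $j$-th coordinate in $u_r+\Delta\mathbb Z$. Let $C_i\subset(C^*)^{2d}$ consist of all sequences

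$$(e^i,\dots,e^i,c,c^0,\dots,c^0),\qquad c\in C^*,$$

with $c$ in any of the $2d$ positions. This is a continuum. Mark its points $(c^0,\dots,c^0)$ and $(e^i,\dots,e^i)$.

Apply Lemma C.1 to $\mathbf c\mapsto g(\mathbf c,c^\dagger)$ on $C_1\times\dots\times C_d$. We obtain an index $i$ and a continuum containing points $\mathbf c^-$ and $\mathbf c^+$ that project to the two marked points of $C_i$. Let $C'$ be this continuum with $c^\dagger$ appended.

Let $\Pi(\mathbf c)$ be the sum of $\pi$ over the $2d^2$ blocks of $\mathbf c$. Each factor other than $C_i$ contributes at most $1$ in absolute value to coordinate $i$. Hence

$$\|\Pi(\mathbf c^+)-\Pi(\mathbf c^-)\|\ge2d-2(d-1)=2.$$

**Step 4: Compare the minimizers.** By (7), the points $y^\pm=\Gamma(\mathbf c^\pm,c^\dagger)$ have distance less than $\varrho$ from $y^\dagger$. At these points, $\nabla_y\Xi_\omega(y,s)=\gamma_r(\omega s)$.

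Let $G^\dagger$ be the gradient for the tuple $(c^0,\dots,c^0,c^\dagger)$. Subtracting $G_{(\mathbf c^\pm,c^\dagger)}(y^\pm)=0$ from $G^\dagger(y^\pm)$ gives

$$\Bigl\|G^\dagger(y^\pm)-\frac a\nu A\,\Pi(\mathbf c^\pm)\Bigr\|\le3\eta.$$

Here $\eta$ comes from $\Psi_0$, and $2\eta$ from $\Psi-\Psi_0-a\Xi_\omega$. Therefore

$$\|G^\dagger(y^+)-G^\dagger(y^-)\|\ge2a\kappa/\nu-6\eta=a\kappa/\nu.$$

By (6), we may take $\delta'=a\kappa/(2\nu)$. □

*Proof of Theorem 3(b).* Start with the ball of radius $1/32$ about the potential $sy_1/4$. Every potential in it satisfies $\operatorname{diam}\Gamma([0,1])\ge\delta_0=1/8$.

For $t=0,\dots,q-1$, apply Lemma D.1 successively for $j=1,\dots,d$, with $n=\nu^t$ and $\Delta=\delta_t/(3\nu d)$. Shrink the ball each time, and let $\delta_{t+1}$ be the least of the $d$ resulting values of $\delta'$. Fix $\Psi$ in the final ball.

Consider a network of latent dimension at most $(d-1)q$, and pad its transcript with zeros. We construct continua $C_t\subset[0,1]^{\nu^t}$ on which the first $(d-1)t$ transcript coordinates are constant and $\operatorname{diam}\Gamma(C_t)\ge\delta_t$. Take $C_0=[0,1]$.

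Given $C_t$, choose $c^0,c\in C_t$ with $\|\Gamma(c)-\Gamma(c^0)\|\ge\delta_t$. At the point $\Gamma(c^0)=\Sigma(c^0)$, the gradient for $(c^0,\dots,c^0,c)$ equals $G_c(\Gamma(c^0))/\nu$. Two applications of (6) give

$$\|\Sigma(c)-\Sigma(c^0)\|\ge\delta_t/(3\nu).$$

Since $C_t$ is connected, the hypothesis of Lemma D.1 holds for some $j$. Apply its conclusion with $g$ equal to the next $d-1$ transcript coordinates of the concatenation. This gives $C_{t+1}$. The earlier coordinates stay constant by the concatenation rule.

The network is constant on $C_q$, so its error is at least $\delta_q/2$ somewhere. Take $\varepsilon=\delta_q/2$, which does not depend on the network. □

## E. Limitations and Future Work

**Limitations.** Latent dimension counts real coordinates. We do not bound the sizes, Lipschitz constants or numerical precision of the encoders and decoder. These depend on the accuracy, and the histogram feature in Lemma 4.4 uses very high precision. The upper bounds need several pooling layers, which Theorem 3(a) shows to be unavoidable. The accuracy in Theorem 3(b) depends on $d$ and $N$.

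**Future Work.** A factor $\log d$ remains between Theorems 2 and 3(b). At fixed depth $L$, the exponent of the optimal width for the median lies between $1/L$ and roughly $3/L$. Finally, we do not know whether the depth–width tradeoff of Theorem 2 holds for arbitrary verifiers.
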